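\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\title{Optimal Depth of Bi-Activation Networks with Few ReLUs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Networks in which each layer applies either ReLU or $x^2$ approximate the unit ball of $W^{n,\infty}([0,1]^d)$ to accuracy $\epsilon$ with $O(\epsilon^{-d/n})$ parameters. We ask how deep they must be when only $R$ neurons may be ReLUs, and determine the answer with its leading constant in three regimes. Put $m=\frac1n\log_2(1/\epsilon)$. As $R$ passes $dm$, the optimal depth drops from order $m$ to $(1+o(1))\sqrt{m\log_2 m}$, where it stays for all budgets polynomial in $m$. Reaching this depth requires the two activations to alternate many times. Underlying the result is a sharp oscillation count: with polynomially many ReLUs, a network of depth $L$ can change sign $2^{(1/2+o(1))L^2/\log_2L}$ times along a line, and no more. On a union of coordinate subspaces the same laws hold with the dimension of the subspaces in place of $d$.
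\end{abstract}

\maketitle

\section{Introduction}

Any method that approximates the unit ball of $W^{n,\infty}([0,1]^d)$ uniformly to accuracy $\epsilon$, and selects its parameters continuously, needs at least a constant times $\epsilon^{-d/n}$ parameters \cite{devore}. Networks with the ReLU activation $\rho(u)=\max\{0,u\}$ meet this bound up to a logarithm \cite{yarotsky}. Goverse, Hamdan and Tanner \cite{ght} removed the logarithm with \emph{bi-activation networks}. These have hidden layers
\[
h_0=x,\qquad h_{i+1}=\sigma_i(W_ih_i+\beta_i),\quad 0\le i<L,
\]
where each $\sigma_i$ is either $\rho$ or $u\mapsto u^2$, and their output is an affine function of $h_L$. We call $L$ the depth and count nonzero weights and biases as parameters. Let $\mathcal B$ be the set of functions on $[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ are essentially bounded by $1$.

\begin{theorem}[Optimal number of parameters, \cite{ght}]\label{thm:ght}
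Every $f\in\mathcal B$ is within $\epsilon$, in the uniform norm, of a bi-activation network with at most $C(d,n)\epsilon^{-d/n}$ parameters.
\end{theorem}

In the proof of Theorem \ref{thm:ght}, ReLUs first localize the input and squares then evaluate polynomials. We ask how many of the ReLUs are needed, and where they should be placed. The distinction between the two kinds of neuron also arises in private inference, where a ReLU costs far more than a square \cite{delphi,cryptonas}.

Squares alone can approximate $\mathcal B$, so the price of having few ReLUs is depth. Define $\mathcal L(\epsilon,R)$ to be the least $L$ such that every $f\in\mathcal B$ is uniformly within $\epsilon$ of a bi-activation network with depth at most $L$ and at most $R$ ReLU neurons in total. This definition restricts neither the width of the square layers nor the size of the weights. Throughout, $d,n\ge1$ are fixed, logarithms have base $2$, and
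\[
m=\frac1n\log\frac1\epsilon .
\]
The task is to resolve $m$ binary digits of each coordinate. A square layer doubles the degree and so resolves one digit, while a ReLU layer of width $R$ resolves about $\log R$ digits by folding. Adding these contributions suggests a depth of about $m/\log R$. Our main result shows that the two activations together can do much better.

\begin{theorem}[Optimal depth for a given number of ReLUs]\label{thm:main}
Let $\epsilon\to0$ and $R=R(\epsilon)$.
\begin{enumerate}
\item[(i)] If $R\sim\theta dm$ for a constant $0<\theta<1$, then $\mathcal L(\epsilon,R)\sim(1-\theta)m$.
\item[(ii)] If $R\ge\theta dm$ for a constant $\theta>1$, and $\log R=o(\sqrt m)$, then
\[
\mathcal L(\epsilon,R)\sim\sqrt{m\log\frac{m}{\log^2R}} .
\]
\item[(iii)] If $(\log R)/\sqrt m\to\infty$ and $\log R=o(m)$, then $\mathcal L(\epsilon,R)\sim m/\log R$.
\end{enumerate}
In each case the asymptotic depth is attained by networks with at most $C(d,n)\epsilon^{-d/n}$ parameters, whose hidden layers are independent of $f$ and whose output weights are linear in $f$.
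\end{theorem}

There is thus a threshold at $dm=\log\epsilon^{-d/n}$ ReLUs. With one percent fewer, the depth is of order $m$. With one percent more it is $(1+o(1))\sqrt{m\log m}$, and raising the budget to any fixed power of $m$ leaves even the leading constant unchanged. The optimal parameter count of Theorem \ref{thm:ght} is kept throughout. The proof occupies Sections \ref{sec:lower} and \ref{sec:upper}.

Earlier approximation results, for ReLU networks \cite{yarotsky,pv}, rectified powers \cite{lty} and polynomial activations \cite{yz}, measure the size of the whole network. The mixed networks of \cite{ywyx} place their ReLU layers first, as in \cite{ght}. The closest earlier limitations on depth come from counting polynomial pieces. Let $\osc(\Phi)$ be the largest number of points, taken in order along a line, at which $\Phi$ has nonzero values of alternating sign. The argument of Bartlett, Maiorov and Meir \cite{bmm} and Telgarsky \cite{telgarsky} gives
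\begin{equation}\label{eq:classical}
\log\osc(\Phi)\le O\big(L^2+L\log(R+1)\big);
\end{equation}
it also accounts for the $L^2$ in the VC dimension bound of \cite{bhlm}. Compositions of sawtooth functions and Chebyshev polynomials reach only the second term of \eqref{eq:classical}. The truth lies strictly between the two.

\begin{theorem}[Maximal oscillation of bi-activation networks]\label{thm:osc}
Let $L\to\infty$ and $L^2\le R\le L^{O(1)}$. Over bi-activation networks $\Phi$ with depth at most $L$ and at most $R$ ReLUs,
\[
\max_\Phi\ \log\osc(\Phi)\sim\frac{L^2}{2\log L}.
\]
\end{theorem}

The improvement on \eqref{eq:classical} uses Wronskians to count zeros. This idea is due to P\'olya \cite{polya} and Voorhoeve and van der Poorten \cite{vvdp}, and was applied to arithmetic circuits by Koiran, Portier and Tavenas \cite{kpt}. A related square root occurs in parallel algebraic computation with sign tests: see the lower bounds of Monta\~na and Pardo \cite{mp} and the nearly sharp bounds of Grigoriev \cite{grigoriev}.

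We add two further results. The first shows that the order of the layers matters. A \emph{run} is a maximal sequence of consecutive ReLU layers.

\begin{theorem}[Optimal depth: necessity of alternation]\label{thm:order}
Suppose that every $f\in\mathcal B$ is within $\epsilon$ of a bi-activation network with depth at most $L$, at most $R\ge1$ ReLUs and at most $A$ runs. Then
\[
L\ge\frac{m-C(d,n)}{A+7\log(R+1)} .
\]
\end{theorem}

For $R$ polynomial in $m$, putting all ReLU layers first, or all of them last, therefore forces depth $\Omega(m/\log m)$. Depth $O(\sqrt{m\log m})$ requires $\Omega(\sqrt{m/\log m})$ runs, and our construction has this order of runs.

The second result concerns the sparse inputs of \cite{ght}. For $1\le\deff<d$, let $\bar\chi^d_{\deff}$ consist of the points of $[0,1]^d$ with at most $\deff$ nonzero coordinates.

\begin{theorem}[Optimal depth: low-dimensional subspaces]\label{thm:sparse}
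If the error is measured only on $\bar\chi^d_{\deff}$, then statements \textup{(i)--(iii)} of Theorem \ref{thm:main} hold with $\deff$ in place of $d$. The asymptotic depths are attained with at most $C(d,n)\epsilon^{-\deff/n}$ parameters.
\end{theorem}

In particular, all $\binom d{\deff}$ subspaces together have the same threshold, $\deff m$, as a single one.

\section{Resolving power of bi-activation networks}

Both halves of Theorem \ref{thm:main}(ii) reflect the same mechanism. After $q$ square layers, polynomials of degree $2^q$ are available, and about $q$ ReLUs suffice to locate the input among $2^q$ cells. A further $\log q$ or so square layers can rescale every cell to unit length while keeping the polynomials of high degree available. The Wronskian argument shows that this delay cannot be shortened substantially. Gaining $q$ digits every $\log q$ layers, as $q$ grows to $L$, gives about $L^2/(2\log L)$ digits.

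We use the following classical fact, which is proved in the appendix.

\begin{lemma}[\cite{polya,vvdp}]\label{lem:wronski}
Let $\mathcal V$ be a space of real univariate polynomials of degree at most $D$, with $\dim\mathcal V\le K$. There is a set $Z$ of at most $K^2D$ points such that every nonzero element of $\mathcal V$ has at most $K-1$ zeros in each component of $\R\setminus Z$.
\end{lemma}

Below, $C$ and implied constants may depend on $d$ and $n$.

\subsection{Proof of Theorem \ref{thm:main}, Optimal depth: lower bounds}\label{sec:lower}

Restrict a network to a line with affine parameter $t\in\R$. A ReLU has a \emph{fixed state} on an interval if, throughout that interval, its output is its input times one constant in $\{0,1\}$. Let $N_\ell$ be the least number of open intervals into which finitely many points cut $\R$ so that, on each interval, all ReLUs of the first $\ell$ layers have fixed states. Thus $N_0=1$. On each such interval the neurons of these layers are polynomials in $t$ of degree at most $2^\ell$. Points of alternating sign can be moved off the cuts by continuity, so a network of depth at most $L$ satisfies
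\begin{equation}\label{eq:oscN}
\osc(\Phi)\le(2^L+1)N_L\le2^{L+1}N_L .
\end{equation}

\begin{lemma}[Counting oscillations]\label{lem:count}
Let $\Phi$ have depth at most $L$ and at most $R\ge1$ ReLUs, lying in at most $r$ layers. Then
\begin{equation}\label{eq:easy}
\log\osc(\Phi)\le r\log(R+1)+(r+1)L+1,
\end{equation}
and for every integer $1\le k\le L$,
\begin{equation}\label{eq:block}
\log\osc(\Phi)\le\frac{L^2}{2k}+13\,L\,2^k\log(R+1).
\end{equation}
\end{lemma}

\begin{proof}
A ReLU layer cuts each interval into at most $1+R2^L\le(R+1)2^L$ parts, and a square layer makes no cuts. With \eqref{eq:oscN}, this gives the classical bound \eqref{eq:easy}.

For \eqref{eq:block} we treat $k$ layers at a time. Fix one of the $N_\ell$ intervals, say $I$. In layers $\ell+1,\dots,\ell+k$, replace each ReLU $v$ by multiplication by a formal variable $z_v$. The input of $v$ becomes a polynomial $p_v(z,t)$. Its degree in $t$ is at most $2^{\ell+k}$. Its total degree in $z$ is less than $2^k$, because the degree in $z$ starts at $0$ and each layer raises it from $\delta$ to at most $2\delta+1$. So $p_v$ involves at most
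\[
K=(R+1)^{2^k}
\]
monomials in $z$. Let $\mathcal V_v\subset\R[t]$ be the span of their coefficients. Then $\dim\mathcal V_v\le K$, however wide the square layers are. On any subinterval of $I$ where the ReLUs of the layers before $v$ have fixed states, the input of $v$ agrees with an element of $\mathcal V_v$.

Apply Lemma \ref{lem:wronski} to every $\mathcal V_v$, and cut $I$ at the resulting points. There are at most $RK^22^{\ell+k}$ of them. Now go through the $k$ layers in order. On each current subinterval, the input of a ReLU of the next layer vanishes identically or has at most $K-1$ zeros. That layer therefore multiplies the number of subintervals by at most $1+R(K-1)\le K^2$. Hence
\[
N_{\ell+k}\le N_\ell\big(1+RK^22^{\ell+k}\big)K^{2k}\le N_\ell\,2^{\ell+k}K^{5k}.
\]
Use this $S=\lceil L/k\rceil$ times, the last block possibly being shorter. Since $kS\le L+k\le2L$,
\[
\log N_L\le\frac{kS(S+1)}2+5kS\log K\le\frac{L^2}{2k}+\frac{5L}2+10\,L\,2^k\log(R+1).
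\]
Together with \eqref{eq:oscN}, this proves \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. If $c=c(d,n)>0$ is small and $N=\lfloor c2^m\rfloor$, then all the functions
\[
2\epsilon\sum_{a\in\{1,\dots,N\}^d}\pm\varphi(Nx-a)
\]
belong to $\mathcal B$. Their approximating networks realize every sign pattern on the grid of points $a/N$. In particular, one of these networks satisfies
\begin{equation}\label{eq:need}
\log\osc(\Phi)\ge m-C .
\end{equation}

(i) List the ReLUs in order of depth, adding unused ones if there are fewer than $R$. Once the states of the first $i-1$ are specified, the input of the $i$th is a polynomial in $x$. Once all states are specified, so is the output. This gives a list of fewer than $2^{R+1}$ polynomials of degree at most $2^L$. The subsets of the grid on which they are positive determine the subset on which $\Phi$ is positive.

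These polynomials lie in a space of dimension at most $Q=(2^L+1)^d$. By Sauer's lemma, such a space has at most $(N^d+1)^Q$ positivity sets on the grid \cite[Chapter 3]{ab}. All $2^{N^d}$ subsets occur for some network, so
\[
N^d\le2^{R+1}(2^L+1)^d\log(N^d+1).
\]
Thus $R+dL\ge dm-O(\log m)$, which is the required bound.

(ii) Put $\lambda=\log(m/\log^2R)$, so that $\lambda\to\infty$. Fix $0<\delta<1$ and take
\[
L=\big\lfloor(1-\delta)\sqrt{m\lambda}\big\rfloor,\qquad k=\big\lfloor\lambda/2-\log\lambda\big\rfloor .
\]
Then $2k\sim\lambda$ and $2^k\log R\le\sqrt m/\lambda$. The right side of \eqref{eq:block} is at most
\[
\big((1-\delta)^2+o(1)\big)m+O\big(m/\sqrt\lambda\big).
\]
For small $\epsilon$ this is incompatible with \eqref{eq:need}, so $\mathcal L(\epsilon,R)>L$.

(iii) We may assume $L\le m/\log R$, which is $o(\sqrt m)$. Then \eqref{eq:easy} with $r=L$, and \eqref{eq:need}, give $L\log(R+1)\ge m-o(m)$.
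\end{proof}

\begin{remark}
These arguments also apply if layers may mix the activations, if connections may skip layers, and if some of the $R$ rectifiers are $\rho^2$ instead of $\rho$. In particular, a $\rho^2$ network with depth $L$ and $L^{O(1)}$ neurons has at most $2^{(1/2+o(1))L^2/\log L}$ polynomial pieces along a line, by the choice of $k$ in Section \ref{sec:osc}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}, Optimal depth: upper bounds}\label{sec:upper}

Call an affine function of the neurons of one layer a \emph{signal}. A square layer multiplies two signals using two neurons, since $4uv=(u+v)^2-(u-v)^2$. Taking $v=1$ carries a signal through the layer. A nonnegative signal is carried through a ReLU layer by one neuron, and we count these neurons against the budget $R$.

\begin{lemma}[Tables of products]\label{lem:prod}
Suppose we are given $p$ families of signals, of sizes $n_1,\dots,n_p\ge2$, and each signal involves at most four neurons. Then all $\Pi=n_1\cdots n_p$ products with one factor from each family are obtained using $\lceil\log p\rceil$ square layers and $O(\Pi)$ parameters.
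\end{lemma}

\begin{proof}
In each layer, pair the families and replace each pair by its family of products, carrying an unpaired family along. When $j$ families remain, each has size at most $2^{1-j}\Pi$. The total number of signals formed is therefore at most $\Pi\sum_{j\ge1}j2^{1-j}=4\Pi$, and each costs $O(1)$ parameters.
\end{proof}

The next lemma is the main step of the construction. In the case $g=1$, with $s$ large and $b=q$, it produces splines with $2^b$ pieces from little more than $b$ ReLUs. A larger $g$ saves depth by using more ReLUs.

\begin{lemma}[Splines from one narrow ReLU layer]\label{lem:spline}
Let $b,q,g,s,k$ be positive integers with $b\le q$ and
\begin{equation}\label{eq:kcond}
2^{k-1}\ge(2^s+2)\lceil q/g\rceil .
\end{equation}
For each $\eta>0$ there is a layer of at most
\[
(2^g-1)\lceil b/g\rceil+2^g\lceil q/(g+s)\rceil+3
\]
ReLUs, whose inputs are polynomials in $t$ of degree at most $2^q$, followed by $k$ square layers of width $2^{O(q+k)}$, with the following property. Let $G$ be continuous on $[0,1]$ and a polynomial of degree at most $2^{q+k-2}$ on each cell $[a2^{-b},(a+1)2^{-b}]$. Then there are signals of the last layer that converge uniformly to $G$ as $\eta\to0$.
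\end{lemma}

\begin{proof}
Call the points $a2^{-b}$, $0<a<2^b$, knots. For $1\le j\le b$, let $p_j$ be the product of $t-\tau$ over the knots $\tau$ with reduced denominator $2^j$. For $J\subseteq\{1,\dots,b\}$ put $p_J=\prod_{j\in J}p_j$, and let $P=p_1\cdots p_b$. The polynomial $P$ has degree $2^b-1$ and a simple zero at every knot.

Among the knots between two distinct open cells, exactly one has the smallest denominator. The corresponding $p_j$ has opposite signs on the two cells. Hence $(\sgn p_1,\dots,\sgn p_b)$ maps the open cells bijectively to $\{\pm1\}^b$. Expanding in the characters of $\{\pm1\}^b$ gives, away from the knots,
\[
G=\sum_JG_J\sgn p_J,
\]
where the $G_J$ are polynomials of degree at most $2^{q+k-2}$.

Since $p_J$ and $p_{J^c}$ are coprime, there are polynomials $\alpha_J,\gamma_J$ of degree less than $2^b$ with $\alpha_Jp_J+\gamma_Jp_{J^c}=1$. Multiplying by $\sgn p_J$ yields
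\[
\sgn p_J=\alpha_J|p_J|+\gamma_J|p_{J^c}|\sgn P
\]
away from the knots. There we obtain
\begin{equation}\label{eq:UV}
G=U+V\sgn P,\qquad U=\sum_JG_J\alpha_J|p_J|,\qquad V=\sum_JG_J\gamma_J|p_{J^c}| .
\end{equation}
The functions $G,U,V$ are continuous, whereas $\sgn P$ jumps at every knot. So $V$ vanishes at the knots, and \eqref{eq:UV} holds on all of $[0,1]$. Put
\[
\chi_\eta=\eta^{-1}\big(\rho(P+\eta)-\rho(P-\eta)\big)-1 .
\]
This function takes values in $[-1,1]$ and equals $\sgn P$ wherever $|P|\ge\eta$. As $V$ vanishes at the zeros of $P$, we have $U+\chi_\eta V\to G$ uniformly.

It remains to compute $U+\chi_\eta V$. Split $\{1,\dots,b\}$ into $\lceil b/g\rceil$ groups $\Gamma$ of size at most $g$. We have
\[
|p_J|=\prod_\Gamma\big(2\rho(p_{J\cap\Gamma})-p_{J\cap\Gamma}\big).
\]
Condition \eqref{eq:kcond} implies $k\ge3$, so $2^{q+k-2}+2^{b+1}\le2^{q+k-1}$. It follows that $U+\chi_\eta V$ is a linear combination of the functions
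\begin{equation}\label{eq:monomials}
t^e\,\chi_\eta^{\,\iota}\prod_\Gamma\rho(p_{J\cap\Gamma}),\qquad 0\le e\le2^{q+k-1},\quad \iota\in\{0,1\},\quad J\subseteq\{1,\dots,b\}.
\end{equation}

Let $E$ consist of $2^q$ and of those integers $i2^{(g+s)j}<2^q$ with $1\le i\le2^g$ and $0\le j<\lceil q/(g+s)\rceil$. The ReLU layer consists of $\rho(p_J)$ for each nonempty $J$ contained in a group, the two neurons $\rho(P\pm\eta)$, and $\rho(t^e)=t^e$ for $e\in E$. Its size and the degrees of its inputs are as claimed.

Every digit in base $2^{g+s}$ is a sum of at most $2^s$ integers from $[1,2^g]$. Dividing first by $2^q$ with remainder, we see that each exponent $e$ in \eqref{eq:monomials} is a sum of at most $2^{k-1}+2^s\lceil q/(g+s)\rceil$ elements of $E$. So each function \eqref{eq:monomials} is a product of at most
\[
2^{k-1}+2^s\lceil q/(g+s)\rceil+\lceil b/g\rceil+1\le2^k
\]
signals of the ReLU layer. There are $2^{O(q+k)}$ such functions, and $k$ square layers compute each of them by a binary tree.
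\end{proof}

We iterate this lemma to compute the sawtooth functions of \cite{telgarsky},
\[
\Lambda_j(t)=\operatorname{dist}(2^jt,2\mathbb Z),\qquad t\in[0,1].
\]
They satisfy $\Lambda_0(t)=t$, $\Lambda_i\circ\Lambda_j=\Lambda_{i+j}$ and $\cos(\pi\Lambda_j(t))=\cos(2^j\pi t)$.

\begin{lemma}[Fast folding]\label{lem:fold}
Fix an integer $s\ge1$. Let $\mu\to\infty$ and $1\le g=o(\sqrt\mu)$ be integers, and put $\omega=\log(\mu/g^2)$ and $H=\lceil\sqrt\mu\rceil$. The functions $\Lambda_j$, for $j=\mu$ and for all multiples $j$ of $H$ in $[0,\mu]$, can be approximated simultaneously, to any prescribed uniform accuracy, by a network with
\begin{itemize}
\item depth at most $(1+o(1))\sqrt{\mu\omega}$, including $O(\sqrt{\mu/\omega})$ ReLU layers;
\item at most $\big(\frac{2^g-1}g+\frac{2^g}{g+s}\big)\mu+o(2^g\mu)$ ReLUs;
\item $2^{o(\mu)}$ parameters.
\end{itemize}
These bounds do not depend on the accuracy.
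\end{lemma}

\begin{proof}
Set $k=\lceil\omega/2+\log\omega\rceil$ and $q_i=1+(i-1)(k-2)$. Let $S$ be least with $q_1+\dots+q_S\ge\mu$. Since $\omega\to\infty$ and $\omega\le\log\mu$,
\[
S\le2+\sqrt{\frac{2\mu}{k-2}}=(2+o(1))\sqrt{\mu/\omega},\qquad q_S\le kS\le(1+o(1))\sqrt{\mu\omega}.
\]
As $2^k\ge\omega\sqrt\mu/g$, condition \eqref{eq:kcond} holds for $q_1,\dots,q_S$ once $\mu$ is large. Take $b_i=q_i$ for $i<S$, and choose $1\le b_S\le q_S$ so that $\sum_ib_i=\mu$. For the input $y\in[0,1]$, write
\[
\mu_i=b_1+\dots+b_{i-1},\qquad t_i=\Lambda_{\mu_i}(y).
\]

The network has one initial square layer, followed by $S$ stages. Stage $i$ is the network of Lemma \ref{lem:spline} with $(b,q)=(b_i,q_i)$, in the variable $t_i$. The initial layer supplies the quadratic polynomials in $y$ that stage $1$ requires. The inputs that stage $i+1$ requires are polynomials in $t_{i+1}=\Lambda_{b_i}(t_i)$ of degree at most $2^{q_{i+1}}=2^{q_i+k-2}$. As functions of $t_i$, these are splines of the kind that stage $i$ approximates. So are the functions $\Lambda_j(y)=\Lambda_{j-\mu_i}(t_i)$ for $\mu_i<j\le\mu_{i+1}$. Those that are wanted as outputs are carried to the end, together with $y$.

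Choose the values of $\eta$ from the last stage to the first. Once the stages after $i$ are fixed, the outputs are continuous functions of the finitely many signals that stage $i$ delivers, and hence uniformly continuous on bounded sets. Replacing the exact values of these signals by their approximations therefore changes the outputs as little as we wish.

The depth is $1+(k+1)S\le(1+o(1))\sqrt{\mu\omega}$. The ReLU count follows by summing the bound of Lemma \ref{lem:spline}, using $\sum_iq_i\le\mu+q_S$, and adding the $O(S\mu/H)=o(\mu)$ ReLUs that carry outputs. Every layer has width $2^{O(\sqrt{\mu\omega})}$, so there are $2^{o(\mu)}$ parameters.
\end{proof}

From now on let $M=\lceil m\rceil+C_0$, where $C_0=C_0(d,n)$ is a sufficiently large integer. Thus $2^{dM}=O(\epsilon^{-d/n})$. After folding, no further ReLUs are needed.

\begin{lemma}[From folds to Sobolev functions]\label{lem:finish}
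Let $1\le H\le\mu\le M$ be integers and $y_i=(1+x_i)/3$. There is a network of square layers with inputs $\Lambda_j(y_i)$, for $1\le i\le d$ and the multiples $j$ of $H$ in $[0,\mu]$, whose output is within $2\epsilon/3$ of any given $f\in\mathcal B$. It has depth at most $M-\mu+H+O(\log M)$ and $O(2^{dM})$ parameters. Only its output weights depend on $f$, and they do so linearly.
\end{lemma}

\begin{proof}
The substitution $w_i=\cos(\pi y_i)$ is a smooth diffeomorphism from $[0,1]^d$ onto $[-\frac12,\frac12]^d$. Write $f(x)=F(w)$, and extend $F$ to $[-1,1]^d$ by a bounded linear extension operator for $W^{n,\infty}$. Jackson's theorem \cite[Chapter 5]{timan} gives a polynomial $F_M$, linear in $F$ and of degree less than $2^M$ in each variable, such that
\[
\|F-F_M\|_{L^\infty([-1,1]^d)}\le C2^{-nM}\|F\|_{W^{n,\infty}}\le\epsilon/3 .
\]
Since $F_M$ is bounded on $[-1,1]^d$, its coefficients in the tensor Chebyshev basis are $O(1)$.

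The Chebyshev polynomials satisfy $T_{2^j+u}=2T_{2^j}T_u-T_{2^j-u}$ for $0<u<2^j$. By induction, each $T_u$ with $u<2^M$ is a multilinear polynomial in $T_1,T_2,T_4,\dots,T_{2^{M-1}}$ whose coefficients have absolute sum at most $3^M$. Hence $F_M(w)$ is a multilinear polynomial in the $dM$ numbers
\[
c_{ij}=T_{2^j}(w_i)=\cos(2^j\pi y_i),\qquad 1\le i\le d,\quad 0\le j<M.
\]
Its coefficients are linear in $f$ and have absolute sum at most $C6^{dM}$. Perturbing each $c_{ij}$ by at most $\xi\le1$ changes its value by at most $CdM12^{dM}\xi$. This is at most $\epsilon/3$ for a suitable $\xi=2^{-O(M)}$.

For each available input, a Taylor polynomial of degree $O(M)$ computes $\cos(\pi\Lambda_j(y_i))$ to accuracy $6^{-M}\xi$ in $O(\log M)$ square layers. Every remaining $c_{ij}$ is reached by at most $M-\mu+H$ applications of $c\mapsto2c^2-1$, and never more than $M$. Each application takes one layer and multiplies the error by at most $6$. This part has $M^{O(1)}$ parameters. Carry the approximations $\tilde c_{ij}$ through one more layer, so that each involves two neurons, and apply Lemma \ref{lem:prod} to the families $\{1,\tilde c_{ij}\}$.
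\end{proof}

When ReLUs are plentiful it is enough to put them first. The next lemma uses local Taylor polynomials as in \cite{yarotsky,ght}, with a partition of unity that factors over $r$ scales.

\begin{lemma}[ReLU layers first]\label{lem:first}
Let $1\le r\le M$ and $b=\lceil M/r\rceil$. Every $f\in\mathcal B$ is within $\epsilon$ of a network consisting of $r$ ReLU layers followed by at most $\lceil\log(dr+n)\rceil$ square layers. It has at most $d(3r2^b+r^2)$ ReLUs and $O(2^{dM})$ parameters, uniformly in $r$. Only its output weights depend on $f$, and they do so linearly.
\end{lemma}

\begin{proof}
Write $M=b_1+\dots+b_r$ with $1\le b_j\le b$. For $y\in[0,1]$ put $t_1(y)=y$ and $t_{j+1}=\Lambda_{b_j}(t_j)$. Layer $j<r$ computes $t_{j+1}$ with $2^{b_j}$ ReLUs and carries $t_1,\dots,t_j$.

For each $j$, take a nonnegative trapezoidal partition of unity $\{\psi_{j,a}\}_{0\le a<2^{b_j}}$ on $[0,1]$, with $\psi_{j,a}$ supported within distance $\eta$ of $I_{j,a}=[a2^{-b_j},(a+1)2^{-b_j}]$. Layer $r$ carries $y$ and computes all $\psi_{j,a}(t_j)$ using two ReLUs per knot. Each of these signals involves at most four neurons. Doing this for every coordinate gives the stated number of ReLUs. These layers have $O(2^M)$ parameters if $r=1$, and $O(r2^{2b}+r^22^b)=O(2^M)$ parameters if $r\ge2$.

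Since $\Lambda_{b_j}$ maps $I_{j,a}$ affinely onto $[0,1]$, each set $\{y:t_j(y)\in I_{j,a_j}\text{ for all }j\}$ is an interval of length $2^{-M}$. By compactness, for small $\eta$ the $2^{dM}$ functions
\[
\phi_a(x)=\prod_{i=1}^d\prod_{j=1}^r\psi_{j,a_{ij}}\big(t_j(x_i)\big)
\]
form a partition of unity with supports of diameter $O(2^{-M})$. Let $P_a$ be the Taylor polynomial of $f$ of degree $n-1$ at a fixed point of the support of $\phi_a$. Then $|f-\sum_a\phi_aP_a|\le C2^{-nM}\le\epsilon$. The functions $\phi_a(x)x^{\mathbf n}$ with $|\mathbf n|<n$ are given by Lemma \ref{lem:prod}, applied to the $dr$ families $\{\psi_{j,a}(t_j(x_i))\}_a$ and $n-1$ copies of $\{1,x_1,\dots,x_d\}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
For (i) and (ii), run $d$ parallel copies of the network of Lemma \ref{lem:fold}, and follow them by the network of Lemma \ref{lem:finish}. The output weights of the latter are bounded uniformly over $f\in\mathcal B$. We can therefore choose the accuracy of the folds, independently of $f$, so that the total error is at most $\epsilon$. The combined network has $O(2^{dM})$ parameters and depth at most
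\begin{equation}\label{eq:depth}
(1+o(1))\sqrt{\mu\omega}+M-\mu+O(\sqrt M).
\end{equation}

(i) Fix $0<\theta'<\theta$, and fix $s$ with $(1+2/s)\theta'<\theta$. Take $g=1$ and $\mu=\lfloor\theta'm\rfloor$. For small $\epsilon$ there are at most $(1+2/s)\theta'dm<R$ ReLUs, and \eqref{eq:depth} is $(1-\theta'+o(1))m$. Now let $\theta'$ tend to $\theta$.

(ii) Take $\mu=M$, and fix $s$ with $1+2/s<\theta$. If $R\le m^3$, take $g=1$, which uses at most $(1+2/s)dm$ ReLUs for small $\epsilon$. If $R>m^3$, take $g=\lfloor\frac12\log R\rfloor$, which uses $O(m\sqrt R)=o(R)$ ReLUs. In both cases $\omega\sim\log(m/\log^2R)\to\infty$, so \eqref{eq:depth} is the required bound.

(iii) Apply Lemma \ref{lem:first} with $r=\lceil M/(\log R-3\log M)\rceil$. Then $2^b\le2R/M^3$, so there are $o(R)$ ReLUs. Since $r\sim m/\log R\to\infty$, the depth is $r+O(\log r)\sim m/\log R$.
\end{proof}

\begin{remark}\label{rem:rest}
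Lemma \ref{lem:first}, together with \eqref{eq:easy} and \eqref{eq:need}, determines two more cases up to constants. If $\log R$ is of order $\sqrt m$, then $\mathcal L(\epsilon,R)=\Theta(\sqrt m)$. If the number $r$ of ReLU layers is fixed, and the depth is bounded by a constant that is at least $r+\lceil\log(dr+n)\rceil$, then the least number of ReLUs is $\Theta(\epsilon^{-1/(nr)})$. This exponent does not involve $d$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:osc}, Maximal oscillation of bi-activation networks}\label{sec:osc}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
In \eqref{eq:block} take $k=\lfloor\log(L/\log^3L)\rfloor$. Then $k\sim\log L$, and the second term is $O(L^2/\log^2L)$. This proves the upper bound.

For the lower bound, fix $0<\delta<1$ and apply Lemma \ref{lem:fold} with $g=s=1$ and $\mu=\lfloor(1-\delta)L^2/(2\log L)\rfloor$. For large $L$ the network has depth at most $(\sqrt{1-\delta}+o(1))L\le L$, and it has $O(\mu)\le L^2$ ReLUs. An approximation of $\Lambda_\mu-\frac12$ to accuracy $\frac14$ alternates in sign at the $2^\mu+1$ points $a2^{-\mu}$.
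\end{proof}

\subsection{Proof of Theorem \ref{thm:order}, Optimal depth: necessity of alternation}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We may assume that $m$ is large, so that $L\ge1$. Consider a run occupying layers $\ell+1,\dots,\ell+j$, and one of the $N_\ell$ intervals defined in Section \ref{sec:lower}. On it, the inputs of layer $\ell+1$ are at most $R$ polynomials of degree at most $2^L$. Together with the constants they span a space $\mathcal V$ of dimension at most $K=R+1$. The run contains no squares. Hence the input of any ReLU in the run agrees with an element of $\mathcal V$ wherever the ReLUs of earlier layers have fixed states.

Cut at the points given by Lemma \ref{lem:wronski}, and then proceed layer by layer as in Lemma \ref{lem:count}. This gives
\[
N_{\ell+j}\le N_\ell(1+K^22^L)K^{2j}\le N_\ell\,2^LK^{5j}.
\]
Multiplying over all runs and using \eqref{eq:oscN}, we find
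\[
\log\osc(\Phi)\le AL+5L\log K+L+1\le L(A+7\log K).
\]
The theorem follows from \eqref{eq:need}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}, Optimal depth: low-dimensional subspaces}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
For the lower bounds, take functions of the first $\deff$ coordinates and restrict their approximating networks to the corresponding subspace. Theorem \ref{thm:main} then applies in dimension $\deff$.

For the upper bounds, let $u=u(x)$ list the $\deff$ largest coordinates of $x$ in decreasing order. A ReLU network of bounded size computes it. For an injection $\pi:\{1,\dots,\deff\}\to\{1,\dots,d\}$, let $E_\pi u\in[0,1]^d$ have entry $u_j$ in position $\pi(j)$ and zeros elsewhere. The derivatives of $f\in\mathcal B$ of order less than $n$ are $1$-Lipschitz for the $\ell_1$ norm. So each $f\circ E_\pi$ lies in the unit ball of $W^{n,\infty}([0,1]^{\deff})$, and
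\[
f(x)=\min_\pi\big(f(E_\pi u)+\|x-E_\pi u\|_1\big),\qquad x\in\bar\chi^d_{\deff}.
\]
Indeed, every term is at least $f(x)$, and $E_\pi u=x$ for some $\pi$.

Replace each $f\circ E_\pi$ by its approximation from Section \ref{sec:upper}. The minimum changes by at most $\epsilon$. All these approximations share their hidden layers, so their ReLUs are counted only once. Sorting, the norms and the minimum add $O(1)$ layers and ReLUs. Carrying $x$ and $u$ adds at most $2d$ neurons to each of the $o(m)$ ReLU layers. Each construction in Section \ref{sec:upper} leaves a fixed fraction of the budget unused, which absorbs these additions. The number of parameters is $O(\epsilon^{-\deff/n})$.
\end{proof}

\section{Conclusions}

A logarithmic number of ReLUs, placed between blocks of square layers, lowers the depth needed to approximate a Sobolev ball from order $\log(1/\epsilon)$ to order $\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}$. We have found the leading constants of both this depth and the required number of ReLUs, and have shown that repeated alternation is necessary for the gain.

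Three questions remain. First, Theorem \ref{thm:main} does not describe the transition inside the window $R=(1+o(1))dm$, and Remark \ref{rem:rest} does not give the leading constant when $\log R$ is of order $\sqrt m$. Second, Lemma \ref{lem:spline} relies on large coefficients and exact cancellation, and we do not know the optimal depth when the weights are bounded by a power of $1/\epsilon$. Third, the networks in Theorem \ref{thm:osc} have square layers of width exponential in $L$. It would be interesting to know how much oscillation is possible when all layers have polynomial width.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:wronski}]
Assume $\mathcal V\ne\{0\}$, and let $u_1,\dots,u_\kappa$ be a basis, with $\kappa\le K$. Linearly independent polynomials have a nonzero Wronskian, so $W(u_1,\dots,u_j)$ is a nonzero polynomial of degree at most $jD$. Let $Z$ be the set of real zeros of these $\kappa$ polynomials. Then $|Z|\le K^2D$.

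We show by induction on $\kappa$ that if smooth functions $u_1,\dots,u_\kappa$ have all these Wronskians nowhere zero on an interval, then every nontrivial linear combination has at most $\kappa-1$ zeros there. This is clear for $\kappa=1$. For $\kappa>1$ put $v_j=(u_{j+1}/u_1)'$. The identity
\[
W(v_1,\dots,v_j)=u_1^{-j-1}\,W(u_1,\dots,u_{j+1})
\]
shows that the induction hypothesis applies to $v_1,\dots,v_{\kappa-1}$. Suppose that $p=\sum_ja_ju_j$ has $\kappa$ distinct zeros. By Rolle's theorem, $(p/u_1)'=\sum_{j\ge2}a_jv_{j-1}$ has at least $\kappa-1$ zeros. Hence $a_2=\dots=a_\kappa=0$. Since $u_1$ has no zeros, $a_1=0$ as well.
\end{proof}

\end{document}
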